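\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\sC}{\mathscr C}
\newcommand{\sE}{\mathscr E}
\newcommand{\sH}{\mathscr H}
\newcommand{\sM}{\mathscr M}
\newcommand{\sX}{\mathscr X}
\newcommand{\Hall}{\sH_{\rm all}}
\newcommand{\D}{\mathsf D}
\newcommand{\sfL}{\mathsf L}
\newcommand{\e}{\epsilon}
\newcommand{\kl}{\mathrm{kl}}

\title{Optimal Enhanced $\sH$-Consistency Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enhanced $\sH$-consistency bounds, due to Mao, Mohri and Zhong, control a target estimation error by a surrogate one, with factors that may depend on the predictor. How strong can such bounds be, and for which losses do they exist? We identify the best bound implied by an inequality between conditional regrets. In classification, this gives the optimal constant under Tsybakov and model margin noise, and the same fast rates under a weaker condition that can be met by the scores of the predictor alone. In bipartite ranking, where bounds were known for the exponential and logistic losses, we settle the question for all convex margin-based losses. An enhanced bound exists exactly when the loss has a logit link and submultiplicative growth, and the rate is then always linear. We also characterize the losses that need no predictor-dependent factor, and those that need no minimizability gap.
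\end{abstract}

\section{Introduction}

Most learning algorithms minimize a surrogate of the loss that one cares about. Bayes-consistency justifies this substitution in the limit and over all measurable functions \citep{zhang04,bartlett06,steinwart07}. The $\sH$-consistency bounds of \citet{awasthi22a,awasthi22b} make the justification quantitative and specific to a hypothesis set $\sH$.

\citet{mao25} strengthened these bounds by allowing the underlying inequality between conditional regrets to contain factors that vary with the predictor and the input. They applied their general theorem to multi-class classification, Tsybakov noise and bipartite ranking. \citet{mohri25} later weakened the noise assumption, keeping the same exponent and constant. Three limitations remain. The general theorem was shown to be tight only for point masses. The fast rates require a noise assumption even when the predictor is confident. Finally, the ranking bounds cover only two losses, and \citet{mao25} leave open the case of other losses, strongly proper ones in particular. What are the best enhanced bounds, and which losses admit them?

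We address the three limitations in turn. Section~\ref{sec:tools} replaces the general theorem by one that is exact for every marginal distribution under the earlier assumptions, and that also allows non-concave inequalities. Section~\ref{sec:noise} applies it under a \emph{joint margin condition}, which is weaker than both earlier noise conditions. The resulting constant is optimal and strictly smaller than the earlier one. For cross-entropy and the constrained exponential loss, we obtain exponents above $1/2$ with no assumption on the labels.

Section~\ref{sec:ranking} contains our principal result, a classification of all convex margin-based losses in bipartite ranking. Bayes-consistency alone turns out to force a linear enhanced bound with a distribution-free constant, and both are equivalent to two explicit conditions on the loss (Section~\ref{sec:char}). Only exponential losses admit a bound without minimizability gaps (Section~\ref{sec:exp}). For the logistic loss, we find the best factor for every atomless distribution and correct an inequality of \citet{mao25} (Section~\ref{sec:log}). Strong properness is not sufficient for a bound, even together with calibration (Section~\ref{sec:neg}).

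Related work is reviewed in Appendix~\ref{app:related}, and the proofs are in Appendices~\ref{app:tools}--\ref{app:ranking}.

\section{Preliminaries}

Let $(X,Y)$ be a random pair with $X\in\sX$, and let $\sH$ be a subset of the family $\Hall$ of measurable predictors. For a non-negative loss $\ell$, let $\sE_\ell(h)=\E[\ell(h,X,Y)]$ and $\sC_\ell(h,x)=\E[\ell(h,x,Y)\mid X=x]$. Their infima over $h\in\sH$ are $\sE^*_\ell(\sH)$ and $\sC^*_\ell(\sH,x)$. The \emph{conditional regret} is $\Delta\sC_{\ell,\sH}(h,x)=\sC_\ell(h,x)-\sC^*_\ell(\sH,x)$, assumed finite and measurable. The \emph{minimizability gap} is $\sM_\ell(\sH)=\sE^*_\ell(\sH)-\E[\sC^*_\ell(\sH,X)]\ge0$. We write
\[
\D_\ell(h)=\E[\Delta\sC_{\ell,\sH}(h,X)]=\sE_\ell(h)-\sE^*_\ell(\sH)+\sM_\ell(\sH).
\]
An \emph{enhanced bound} for a surrogate $\ell_1$ and a target $\ell_2$ has the form
\begin{equation}\label{eq:enh}
\D_{\ell_2}(h)\le\Gamma\big(\gamma(h)\,\D_{\ell_1}(h)\big),
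\end{equation}
with $\Gamma\colon\R_+\to\R_+$ concave, $\Gamma(0)=0$ and $\gamma(h)<\infty$. It is \emph{standard} if $\gamma\equiv1$. Upper bounds are stated for predictors with finite surrogate error.

\textbf{Classification.} With $n\ge2$ labels, $h$ assigns scores $h(x,y)$ and predicts a label of highest score, ties being broken by a fixed rule. With labels $\pm1$, a real-valued $h$ predicts $+1$ when $h(x)\ge0$, and $\eta(x)=\P(Y=+1\mid X=x)$. The zero-one loss is denoted by $\ell_{0-1}$.

\textbf{Bipartite ranking.} The labels are $\pm1$ and $h$ is real-valued. A function $\Phi$ defines a classification loss and a ranking loss,
\[
\ell_\Phi(h,x,y)=\Phi(yh(x)),\qquad
\sfL_\Phi(h,x,x',y,y')=\Phi\big(\tfrac{y-y'}2(h(x)-h(x'))\big)1_{y\ne y'}.
\]
The second is evaluated on two independent examples. With $\eta=\eta(x)$ and $\eta'=\eta(x')$, its conditional error is
\[
\eta(1-\eta')\,\Phi(h(x)-h(x'))+\eta'(1-\eta)\,\Phi(h(x')-h(x)).
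\]
The conditional regret $\Delta\overline\sC_{\sfL_\Phi,\sH}(h,x,x')$ and the quantities $\sE_{\sfL_\Phi}$, $\sM_{\sfL_\Phi}$, $\D_{\sfL_\Phi}$ are defined as above. The set $\sH$ is \emph{complete} if $\{h(x):h\in\sH\}=\R$ for every $x$.

\section{An exact tool for $\sH$-consistency bounds}\label{sec:tools}

\textbf{Background.} The general theorem of \citet[Theorem~2]{mao25} assumes
\begin{equation}\label{eq:old}
\Delta\sC_{\ell_2,\sH}(h,x)\le\beta(h,x)\,\Gamma\big(\alpha(h,x)\,\Delta\sC_{\ell_1,\sH}(h,x)\big),
\end{equation}
with $\alpha,\beta>0$ and $\E[\beta(h,X)]=1$. It concludes \eqref{eq:enh} with $\gamma(h)=\sup_x\alpha(h,x)\beta(h,x)$. Their Theorem~1 is the corresponding statement for a convex inverse function, and their Theorem~4 refines the factor when $\Gamma$ is a power.

\textbf{The optimal bound.} We allow an essentially arbitrary right-hand side in \eqref{eq:old}. Let $G\colon\sX\times\R_+\to\R_+$ be measurable in $x$ and right-continuous in its second argument on $(0,\infty)$. It may depend on $h$ and on the distribution. Define
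\[
G^\sharp(x,\lambda)=\sup_{u\ge0}\{G(x,u)-\lambda u\},\qquad
\Gamma_G(\e)=\inf_{\lambda\ge0}\big\{\lambda\e+\E[G^\sharp(X,\lambda)]\big\}.
\]

\begin{theorem}[Exact transfer]\label{thm:tool}
If $\Delta\sC_{\ell_2,\sH}(h,x)\le G\big(x,\Delta\sC_{\ell_1,\sH}(h,x)\big)$ for all $x$, then
\[
\D_{\ell_2}(h)\le\Gamma_G\big(\D_{\ell_1}(h)\big).
\]
Moreover, if every $G(x,\cdot)$ is concave, or if the law of $X$ is atomless, then for all $\e>0$,
\begin{equation}\label{eq:exact}
\Gamma_G(\e)=\sup\big\{\E[G(X,U(X))]\;:\;U\colon\sX\to\R_+\text{ measurable},\ \E[U(X)]\le\e\big\}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:tools}, is a Lagrangian duality argument of a classical kind \citep{aumann65,rockafellar68}. Every $U$ in \eqref{eq:exact} occurs as a conditional regret: take $\sH=\{h,h_0\}$, with losses $U(x)$ and $G(x,U(x))$ at $h$ and zero at $h_0$. Thus no smaller bound follows from the assumption.

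For $G(x,u)=\beta\,\Gamma(\alpha u)$, identity \eqref{eq:exact} shows that $\Gamma_G$ is at most each of the earlier bounds just described. The improvement can affect the rate. Let $X$ be uniform on $(0,1]$ and $G(x,u)=\min\{1,u/x\}$. Then $\Gamma_G(\e)=\sqrt{2\e}$ for $\e\le1/2$, whereas no fixed triple $(\alpha,\beta,\Gamma)$ with $G(x,u)\le\beta\,\Gamma(\alpha u)$ gives $\Gamma(\gamma(h)\e)=O(\sqrt\e)$. This is also verified in Appendix~\ref{app:tools}.

\section{Classification under a joint margin condition}\label{sec:noise}

We now apply Theorem~\ref{thm:tool} with a non-concave $G$.

\subsection{Low-noise bound with optimal constant}

Fix $h\in\sH$ and write $\mu(x)=\Delta\sC_{\ell_{0-1},\sH}(h,x)$. Let $m(x)\ge0$ be measurable; in applications it is the confidence of $h$ at $x$. For $s>1$ and $K,B,\kappa>0$, consider the assumptions
\begin{align}
\max\{\mu(x),m(x)\}^s&\le K\,\Delta\sC_{\ell,\sH}(h,x)&&\text{whenever }\mu(x)>0,\label{eq:point}\\
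\P\big(0<\mu(X)\le t,\ m(X)\le t\big)&\le Bt^\kappa&&\text{for all }t>0.\label{eq:joint}
\end{align}
We call \eqref{eq:joint} the \emph{joint margin condition}. It restricts only the errors at which the distribution and the predictor are both nearly undecided. Set
\[
A=\int_1^{s^{1/(s-1)}}(v^{s-1}-1)\,v^\kappa\,dv,\qquad
C_{s,\kappa}=\frac{\kappa+s}{s(\kappa+1)}\left[\frac{s(\kappa+1)A}{s-1}\right]^{\frac{s-1}{\kappa+s}}.
\]

\begin{theorem}\label{thm:noise}
Under \eqref{eq:point} and \eqref{eq:joint},
\[
\D_{\ell_{0-1}}(h)\le C_{s,\kappa}\,B^{\frac{s-1}{\kappa+s}}\,\big(K\,\D_\ell(h)\big)^{\frac{\kappa+1}{\kappa+s}}.
\]
For all $s,K,B,\kappa$, equality holds in binary examples with $m\equiv0$ and arbitrarily small $\D_\ell(h)>0$. For $s=K=2$, the constant cannot be lowered even for the binary logistic loss. Furthermore, $C_{s,\kappa}<(1+1/\kappa)^{\kappa(s-1)/(\kappa+s)}$.
\end{theorem}

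See Appendix~\ref{app:noise} for the proof. To compare with earlier results, take $m\equiv0$, $K=1$ and $\kappa=\alpha/(1-\alpha)$, where $\alpha\in(0,1)$ now denotes the noise exponent. When there is no approximation error, \eqref{eq:joint} is then the model margin condition of \citet{mohri25}, which is implied by the Tsybakov condition. Our exponent becomes $1/(s-\alpha(s-1))$, as in that paper and in \citet[Theorems~6 and~9]{mao25}. Expressed in terms of $B$, both papers have the constant $(1+1/\kappa)^{\kappa(s-1)/(\kappa+s)}$. For instance, $C_{2,1}=(45/32)^{1/3}$ replaces $2^{1/3}$. For $B\ge1$ our extremal examples satisfy $\P(|2\eta(X)-1|\le t)\le Bt^\kappa$, so the constant is optimal under Tsybakov noise as well.

\subsection{Multi-class classification without noise assumptions}

A non-zero $m$ can improve the exponent itself. Let $\Lambda(h)=\inf_x\max_yh(x,y)$.

\begin{corollary}\label{cor:scores}
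Assumption \eqref{eq:point} holds with $s=2$ in the following two cases.
\begin{enumerate}
\item[(i)] The loss is the multinomial logistic loss, the score vectors of $\sH$ cover $\R^n$ at each $x$, $m$ is the gap between the two largest softmax probabilities, and $K=2$.
\item[(ii)] The loss is $\sum_{y'\ne y}e^{h(x,y')}$, the score vectors of $\sH$ at each $x$ are exactly those summing to zero, $m=(1-e^{-g})/2$ with $g$ the gap between the two largest scores, and $K=4e^{-\Lambda(h)}$.
\end{enumerate}
In both cases, if $\P(m(X)\le t)\le Bt^\kappa$ for all $t>0$, then for every conditional law of the labels,
\[
\D_{\ell_{0-1}}(h)\le C_{2,\kappa}\,B^{\frac1{\kappa+2}}\big(K\,\D_\ell(h)\big)^{\frac{\kappa+1}{\kappa+2}}.
\]
If $m\ge m_0>0$, then $\D_{\ell_{0-1}}(h)\le K\,\D_\ell(h)/m_0$.
\end{corollary}

In \citet[Theorem~5]{mao25}, the scores of $h$ improve the factor for the constrained exponential loss, but the exponent stays at $1/2$. Here they improve the exponent.

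The joint condition is strictly weaker than the model margin condition. In case (i) with two labels, let $X$ be uniform on $(-1,1)$ and let $h$ give probability $(1+x)/2$ to the label $+1$. Then $m(x)=|x|$, and the corollary gives the exponent $2/3$. If $2\eta(x)-1=-e^{-1/x}$ on some interval $(0,\tau]$, then $\P(0<\mu\le t)\ge1/(2\log(1/t))$ for small $t$. Both earlier conditions then fail for every $\kappa>0$.

\section{Bipartite ranking}\label{sec:ranking}

Throughout this section, $\Phi\colon\R\to\R_+$ is convex and non-increasing, with $\inf\Phi=0<\Phi(0)$. Subtracting a constant from $\Phi$ changes no regret, so the last requirement excludes only the losses for which $h\equiv0$ is always optimal. No smoothness is assumed.

We say that $\ell_\Phi$ is \emph{Bayes-consistent} for $\sfL_\Phi$ if, for every input space and distribution,
\[
\sE_{\ell_\Phi}(h_k)\to\sE^*_{\ell_\Phi}(\Hall)\quad\Longrightarrow\quad
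\sE_{\sfL_\Phi}(h_k)\to\sE^*_{\sfL_\Phi}(\Hall).
\]
Following \citet{mao25}, it is \emph{calibrated} for $\sfL_\Phi$ if, over $\Hall$, zero conditional regret at $x$ and at $x'$ always implies zero conditional regret at $(x,x')$.

\subsection{Characterization of the losses that admit a bound}\label{sec:char}

We use a link condition, a submultiplicativity condition and a doubling condition.
\begin{itemize}
\item[(L)] $\Phi$ is differentiable, $\Phi'<0$, and for some $\nu>0$, $\Phi'(t)=e^{-\nu t}\Phi'(-t)$ for all $t$.
\item[(S)] For some $K<\infty$, $\Phi(-s-t)\le K\,\Phi(-s)\Phi(-t)$ for all $s,t\ge0$.
\item[(D)] For some $K<\infty$, $\Phi(-2s)\le K\,\Phi(-s)$ for all $s\ge0$.
\end{itemize}
Since $\Phi(-s)\ge\Phi(0)>0$ for $s\ge0$, (D) implies (S). \citet[Theorem~11]{mao25} show that (L) implies calibration. The converse also holds (Lemma~\ref{lem:cal} in Appendix~\ref{app:ranking}). The existence of a bound, however, depends on the growth of $\Phi$ as well.

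\begin{theorem}[Enhanced bounds]\label{thm:enh}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\ell_\Phi$ is Bayes-consistent for $\sfL_\Phi$.
\item[(b)] There is a constant $C$, depending only on $\Phi$, such that for every distribution, every complete $\sH$ and every $h\in\sH$,
\[
\D_{\sfL_\Phi}(h)\le C\,\big(1+\D_{\ell_\Phi}(h)\big)\,\D_{\ell_\Phi}(h).
\]
\item[(c)] $\Phi$ satisfies {\rm(L)} and {\rm(S)}.
\end{enumerate}
If {\rm(c)} fails, then for some distribution and some $h$, no bound of the form \eqref{eq:enh} holds with $\sH=\Hall$, even if $\Gamma$ and $\gamma$ depend on the distribution.
\end{theorem}

\begin{theorem}[Standard bounds]\label{thm:std}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is a concave $\Gamma\colon\R_+\to\R_+$ with $\Gamma(0)=0$ such that $\D_{\sfL_\Phi}(h)\le\Gamma(\D_{\ell_\Phi}(h))$ for every distribution, every complete $\sH$ and every $h\in\sH$.
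\item[(b)] The same holds with a linear $\Gamma$.
\item[(c)] $\Phi$ satisfies {\rm(L)} and {\rm(D)}.
\end{enumerate}
\end{theorem}

Both upper bounds come from one pointwise inequality.

\begin{lemma}\label{lem:key}
Let $\sH$ be complete, and write $\Delta=\Delta\sC_{\ell_\Phi,\sH}(h,x)$ and $\Delta'=\Delta\sC_{\ell_\Phi,\sH}(h,x')$. Under {\rm(L)} and {\rm(S)},
\[
\Delta\overline\sC_{\sfL_\Phi,\sH}(h,x,x')\le C\,(\Delta+\Delta'+\Delta\Delta'),
\]
where $C$ depends only on $\Phi$. Under {\rm(L)} and {\rm(D)}, the term $\Delta\Delta'$ can be omitted.
\end{lemma}

The proofs are in Appendices~\ref{app:key} and~\ref{app:char}. The difficulty is that (S) and (D) concern values of the loss, while the lemma concerns regrets, uniformly as $\eta$ approaches $0$ or $1$. Condition (L) suffices unless both scores are far from optimal, in opposite directions. In that case the growth condition leaves a remainder, which under (S) is absorbed using the integrability of $\Phi'$ at $+\infty$.

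The linear rate is optimal for every such $\Phi$. Take two points of masses $a$ and $1-a$, with $\eta\equiv1/2$ and scores $1$ and $0$. Then $\D_{\sfL_\Phi}(h)=(1-a)\D_{\ell_\Phi}(h)$, and $0<\D_{\ell_\Phi}(h)\to0$ as $a\to0$.

Table~\ref{tab} gives examples. For a Lipschitz loss, $\Phi(-s)\asymp1+s$ on $\R_+$, so (D) holds. The third row consists of symmetric Beta losses \citep{buja05} with the logit link, for which $\Phi(-s)\asymp e^{(1-a)s/2}$. The last row is the MadaBoost loss \citep{domingo00}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Loss & Calibrated & Enhanced bound & Standard bound\\
\midrule
Hinge, squared hinge & no & none & none\\
Loss of Theorem~\ref{thm:neg} & yes & none & none\\
$\Phi'(t)=-e^{-t/2}\cosh(t/2)^{-a}$, $|a|<1$ & yes & linear & none\\
Exponential & yes & linear & none\\
Logistic & yes & linear & linear\\
$e^{-t}1_{t\ge0}+(1-t)1_{t<0}$ & yes & linear & linear\\
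\bottomrule
\end{tabular}
\caption{Bounds for $\ell_\Phi$ with respect to $\sfL_\Phi$ that hold for all distributions.}\label{tab}
\end{table}

\subsection{Exponential loss}\label{sec:exp}

The preceding bounds involve minimizability gaps. Call $\sH$ \emph{shift-invariant} if $h+b\in\sH$ for all $h\in\sH$ and $b\in\R$, as for any model with a free intercept. For such sets we can say exactly when the gaps are unnecessary.

\begin{theorem}[Bounds without gaps]\label{thm:exp}
The following are equivalent.
\begin{enumerate}
\item[(a)] For every distribution and every shift-invariant $\sH$, each minimizer of $\sE_{\ell_\Phi}$ over $\sH$ also minimizes $\sE_{\sfL_\Phi}$ over $\sH$.
\item[(b)] $\Phi(t)=\Phi(0)e^{-ct}$ for some $c>0$.
\end{enumerate}
In that case, for every shift-invariant $\sH$ and every $h\in\sH$,
\[
\sE_{\sfL_\Phi}(h)-\sE^*_{\sfL_\Phi}(\sH)\le
\frac{\sE_{\ell_\Phi}(h)+\sE^*_{\ell_\Phi}(\sH)}{2\Phi(0)}\,
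\big(\sE_{\ell_\Phi}(h)-\sE^*_{\ell_\Phi}(\sH)\big),
\]
with equality if no shift of $h$ has smaller $\ell_\Phi$-error.
\end{theorem}

The proof is in Appendix~\ref{app:exp}. For $\Phi(t)=e^{-t}$, the factor is at most half of the factor $2\sE_{\ell_\Phi}(h)$ in \citet[Theorem~12]{mao25}. The inequality is a short consequence of the known factorization of the RankBoost loss \citep{rudin09,gao15}. The new part is that no other convex loss has this property.

\subsection{Logistic loss}\label{sec:log}

Let $\Phi(t)=\log(1+e^{-t})$, $\sigma(t)=1/(1+e^{-t})$ and $p=\P(Y=+1)\in(0,1)$. Let $\kl$ denote the binary relative entropy.

\begin{theorem}\label{thm:log}
For every complete $\sH$ and every $h\in\sH$,
\[
\D_{\sfL_\Phi}(h)\le2\max\{p,1-p\}\Big(\D_{\ell_\Phi}(h)-\kl\big(p\,\|\,\E[\sigma(h(X))]\big)\Big).
\]
For $\sH=\Hall$ and every distribution with an atomless marginal,
\[
\sup_{h\,:\,0<\D_{\ell_\Phi}(h)<\infty}\frac{\D_{\sfL_\Phi}(h)}{\D_{\ell_\Phi}(h)}=2\max\{p,1-p\}.
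\]
\end{theorem}

See Appendix~\ref{app:log} for the proof. \citet[Theorem~13]{mao25} state the factor $2\E[u(X)]$, where $u=\max\{\eta,1-\eta\}$. Ours is never larger, by Jensen's inequality, and is half as large for balanced deterministic labels. For $p=1/2$ our factor is that of \citet{kotlowski11}, and for general $p$ it can also be deduced from their bound for the class-balanced loss. What Theorem~\ref{thm:log} adds is the subtracted term and optimality for each atomless distribution.

\citet{mao25} derive their bound from the pointwise inequality $\Delta\overline\sC\le u(x')\Delta+u(x)\Delta'$, which does not hold in general. Take $\sH=\Hall$, $\eta=\eta'=1/2$ and $h(x)=-h(x')=\delta\ne0$. The left-hand side is $\frac12\log\cosh\delta$ and the right-hand side is $\log\cosh(\delta/2)$, while $\cosh\delta>\cosh^2(\delta/2)$. Their integrated bound is nevertheless true, by Theorem~\ref{thm:log}.

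\subsection{Strongly proper losses}\label{sec:neg}

\citet{mao25} ask whether their bounds extend to the strongly proper composite losses of \citet{agarwal14}. These are the losses whose conditional regret is at least a constant times $(\eta-q)^2$, where $q$ is the probability associated with the score by the link. In general they do not.

\begin{theorem}[Negative result]\label{thm:neg}
There is a convex, continuously differentiable $\Phi$ such that $\ell_\Phi$ is strongly proper composite with the logit link, and is calibrated but not Bayes-consistent for $\sfL_\Phi$. It admits no enhanced bound.
\end{theorem}

The construction, in Appendix~\ref{app:neg}, alternates long stretches of linear and exponential growth.

\section{Discussion}

\textbf{Role of predictor-dependent factors.} Theorems~\ref{thm:enh} and~\ref{thm:std} show exactly when the factor $\gamma(h)$ is needed in ranking: for the losses that satisfy (L) and (S) but not (D). The AdaBoost loss is one of them.

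\textbf{Rates.} In classification, the exponent varies continuously with the joint margin of the distribution and the predictor. Between $\ell_\Phi$ and $\sfL_\Phi$ there are no intermediate rates. Either the rate near zero is linear, or consistency fails for some distribution.

\textbf{Scope.} Theorem~\ref{thm:tool} is optimal given a pointwise inequality. Additional information, such as the monotonicity used in the second clauses of Theorems~1 and~2 of \citet{mao25}, restricts the functions $U$ in \eqref{eq:exact} and may give more. The constants in Theorems~\ref{thm:enh} and~\ref{thm:std} are not optimized. Our negative results concern the target $\sfL_\Phi$, so they are compatible with the bounds of \citet{agarwal14} for the misranking loss.

\section{Conclusion}

We gave an exact form of the general theorem behind enhanced $\sH$-consistency bounds, and used it to obtain optimal low-noise bounds under a weaker assumption. In bipartite ranking, we determined which convex margin-based losses admit enhanced, standard and gap-free bounds. Non-convex and asymmetric losses remain to be treated.

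\begin{thebibliography}{99}\small
\bibitem[Agarwal(2014)]{agarwal14} S.~Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{JMLR}, 15:1653--1674, 2014.
\bibitem[Aumann and Perles(1965)]{aumann65} R.~Aumann and M.~Perles. A variational problem arising in economics. \emph{J. Math. Anal. Appl.}, 11, 1965.
\bibitem[Awasthi et~al.(2022a)]{awasthi22a} P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong. $H$-consistency bounds for surrogate loss minimizers. \emph{ICML}, 2022.
\bibitem[Awasthi et~al.(2022b)]{awasthi22b} P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong. Multi-class $H$-consistency bounds. \emph{NeurIPS}, 2022.
\bibitem[Bartlett et~al.(2006)]{bartlett06} P.~Bartlett, M.~Jordan, and J.~McAuliffe. Convexity, classification, and risk bounds. \emph{JASA}, 101, 2006.
\bibitem[Buja et~al.(2005)]{buja05} A.~Buja, W.~Stuetzle, and Y.~Shen. Loss functions for binary class probability estimation and classification: structure and applications. Technical report, 2005.
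\bibitem[Domingo and Watanabe(2000)]{domingo00} C.~Domingo and O.~Watanabe. MadaBoost: a modification of AdaBoost. \emph{COLT}, 2000.
\bibitem[Gao and Zhou(2015)]{gao15} W.~Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. \emph{IJCAI}, 2015. arXiv:1208.0645.
\bibitem[Kot{\l}owski et~al.(2011)]{kotlowski11} W.~Kot{\l}owski, K.~Dembczy\'nski, and E.~H\"ullermeier. Bipartite ranking through minimization of univariate loss. \emph{ICML}, 2011.
\bibitem[Mammen and Tsybakov(1999)]{mammen99} E.~Mammen and A.~Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.}, 27, 1999.
\bibitem[Mao et~al.(2025)]{mao25} A.~Mao, M.~Mohri, and Y.~Zhong. Enhanced $H$-consistency bounds. \emph{ALT}, 2025. arXiv:2407.13722.
\bibitem[Menon and Williamson(2016)]{menon16} A.~Menon and R.~Williamson. Bipartite ranking: a risk-theoretic perspective. \emph{JMLR}, 17(195):1--102, 2016.
\bibitem[Mohri and Zhong(2025)]{mohri25} M.~Mohri and Y.~Zhong. Beyond Tsybakov: model margin noise and $H$-consistency bounds. arXiv:2511.15816, 2025.
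\bibitem[Mohri and Zhong(2026)]{mohri26} M.~Mohri and Y.~Zhong. Mind the gap: structure-aware consistency in preference learning. arXiv:2604.27733, 2026.
\bibitem[Nowak-Vila et~al.(2019)]{nowak19} A.~Nowak-Vila, F.~Bach, and A.~Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.
\bibitem[Rockafellar(1968)]{rockafellar68} R.~T. Rockafellar. Integrals which are convex functionals. \emph{Pacific J. Math.}, 24, 1968.
\bibitem[Rudin and Schapire(2009)]{rudin09} C.~Rudin and R.~Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. \emph{JMLR}, 10, 2009.
\bibitem[Sato(1999)]{sato99} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem[Steinwart(2007)]{steinwart07} I.~Steinwart. How to compare different loss functions and their risks. \emph{Constr. Approx.}, 26, 2007.
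\bibitem[Uematsu and Lee(2017)]{uematsu17} K.~Uematsu and Y.~Lee. On theoretically optimal ranking functions in bipartite ranking. \emph{JASA}, 112, 2017.
\bibitem[Zhang(2004)]{zhang04} T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Ann. Statist.}, 32, 2004.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

The passage from conditional regrets to excess errors goes back to \citet{zhang04}, \citet{bartlett06} and \citet{steinwart07}. The last of these already allows the comparison to depend on the input. The duality behind Theorem~\ref{thm:tool} is standard for integral functionals \citep{aumann65,rockafellar68}; we use it to identify the optimal form of the bounds of \citet{mao25}.

Under the condition of \citet{mammen99}, the exponent in Theorem~\ref{thm:noise} is due to \citet{bartlett06} for binary classification. See \citet{nowak19} for general discrete losses, and \citet{mao25} and \citet{mohri25} for restricted hypothesis sets. \citet{mohri26} use a hard lower bound on score gaps to obtain $\sH$-consistency bounds in preference learning, which is close in spirit to the last statement of Corollary~\ref{cor:scores}.

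In ranking, bounds between a univariate loss and its pairwise version were given for the class-balanced exponential and logistic losses by \citet{kotlowski11}, for the exponential loss by \citet{gao15}, and for both losses with complete hypothesis sets by \citet{mao25}. The special role of the logit link in describing optimal pairwise scores appears in \citet{uematsu17} and \citet{menon16}. Lemma~\ref{lem:cal} is a version of that observation with no regularity assumed. Submultiplicative weights are a classical tool for moments of sums of independent variables \citep[Section~25]{sato99}. We know of no earlier use of (S) or (D) to characterize consistency.

\section{Proof of the exact tool (Theorem~\ref{thm:tool})}\label{app:tools}

\begin{proof}
By right-continuity, $G$ is jointly measurable and the supremum defining $G^\sharp$ may be restricted to rational $u\ge0$. So $G^\sharp(\cdot,\lambda)$ is measurable and non-negative. Integrating $G(x,u)\le\lambda u+G^\sharp(x,\lambda)$ and minimizing over $\lambda$ gives the first claim. It also gives $V\le\Gamma_G$, where $V(\e)$ is the supremum in \eqref{eq:exact}.

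The function $V\colon\R_+\to[0,\infty]$ is non-decreasing, and we claim that it is concave. Let $U_0,U_1$ be feasible for $\e_0,\e_1$, and let $\tau\in(0,1)$. If $G(x,\cdot)$ is concave, use $(1-\tau)U_0+\tau U_1$. In the atomless case, Lyapunov's convexity theorem gives, for any integrable $f\colon\sX\to\R^d$, a set $S$ with $\E[f1_S]=\tau\E[f]$. Apply it to the four functions $U_i$ and $\min\{G(\cdot,U_i),k\}$, $i=0,1$. The function equal to $U_1$ on $S$ and to $U_0$ elsewhere shows that
\[
V\big((1-\tau)\e_0+\tau\e_1\big)\ge(1-\tau)\E[\min\{G(X,U_0),k\}]+\tau\E[\min\{G(X,U_1),k\}].
\]
Letting $k\to\infty$ and taking suprema proves the claim.

Fix $\e>0$. We may assume $V(\e)<\infty$. By concavity, $V$ is then finite everywhere and has a supergradient $\lambda\ge0$ at $\e$, that is, $V(v)-\lambda v\le V(\e)-\lambda\e$ for all $v\ge0$. Enumerate the non-negative rationals as $u_1=0,u_2,\dots$, and let $U_k(x)$ be the first maximizer of $G(x,u)-\lambda u$ among $u_1,\dots,u_k$. Then
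\[
\E[G(X,U_k)-\lambda U_k]\le V(\E[U_k])-\lambda\E[U_k]\le V(\e)-\lambda\e.
\]
The integrands are non-negative and increase to $G^\sharp(X,\lambda)$. Monotone convergence yields $\Gamma_G(\e)\le V(\e)$.
\end{proof}

\textbf{The example of Section~\ref{sec:tools}.} Here $G^\sharp(x,\lambda)=(1-\lambda x)_+$. Its mean is $1/(2\lambda)$ for $\lambda\ge1$ and $1-\lambda/2$ otherwise, so $\Gamma_G(\e)=\sqrt{2\e}$ for $\e\le1/2$. Suppose that $G(x,u)\le\beta\,\Gamma(\alpha u)$, that $\alpha\beta\le\gamma$, and that $\Gamma(\gamma\e)=O(\sqrt\e)$ near zero. By concavity, $\Gamma(\gamma\e)\le C(\sqrt\e+\e)$ for some $C$ and all $\e$. Taking $u=x$ gives $1\le\beta\,\Gamma(\gamma x/\beta)\le C(\sqrt{\beta x}+x)$. Hence $\beta\ge1/(4C^2x)$ for small $x$, which contradicts $\E[\beta]=1$.

\section{Proofs for classification}\label{app:noise}

\subsection{Proof of Theorem~\ref{thm:noise}}

\emph{Upper bound.} Let $Z=\max\{\mu,m\}1_{\mu>0}$, so that $\P(0<Z\le t)\le Bt^\kappa$. By \eqref{eq:point}, Theorem~\ref{thm:tool} applies with
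\[
G(x,u)=(Ku)^{1/s}\,1_{0<Z(x)\le(Ku)^{1/s}}.
\]
Fix $\tau>0$, and let $\lambda=\tau^{1-s}/s$, $a=s^{1/(s-1)}$ and $f(z)=z-\lambda z^s$. Then $f'(z)=1-(z/\tau)^{s-1}$ and $f(a\tau)=0$. Therefore
\begin{equation}\label{eq:env}
G^\sharp(x,K\lambda)=1_{Z(x)>0}\sup_{z\ge Z(x)}f(z)_+=\int_\tau^{a\tau}\big((t/\tau)^{s-1}-1\big)\,1_{0<Z(x)\le t}\,dt.
\end{equation}
The mean of the right-hand side is at most $AB\tau^{\kappa+1}$. With $\e=K\D_\ell(h)$, we obtain
\begin{equation}\label{eq:tau}
\D_{\ell_{0-1}}(h)\le\tau^{1-s}\e/s+AB\tau^{\kappa+1}.
\end{equation}
If $\e=0$, let $\tau\to0$. Otherwise the right-hand side is smallest at $\tau^{\kappa+s}=(s-1)\e/(s(\kappa+1)AB)$, where it equals the stated bound.

\emph{Equality.} Take $\tau$ with $a\tau<1$ and $B(a\tau)^\kappa<1$, and let $X$ be uniform on $[0,1]$. Choose $Z(X)$ with values in $\{0\}\cup[\tau,a\tau]$ such that $\P(0<Z\le t)=Bt^\kappa$ for $t\in[\tau,a\tau]$. In particular, $Z$ has an atom at $\tau$. Put $\eta=(1-Z)/2$ where $Z>0$, and $\eta=1$ elsewhere. If $B\ge1$, then $\P(|2\eta-1|\le t)\le Bt^\kappa$ for all $t$.

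Take $\sH=\Hall$, $m\equiv0$ and any $h\ge0$, so that $\mu=Z$. Use the loss $\ell(g,x,y)=\Delta\sC_{\ell_{0-1},\sH}(g,x)^s/K$. Both assumptions hold, and $\e=\E[Z^s]$. Expression \eqref{eq:env} now equals $f(Z)$ and has mean exactly $AB\tau^{\kappa+1}$. So \eqref{eq:tau} is an equality for this $\tau$. Since \eqref{eq:tau} holds for all $\tau$, the minimized bound is an equality too. Also $\e\to0$ as $\tau\to0$.

For the logistic loss, \eqref{eq:point} holds with $s=K=2$ by Pinsker's inequality, as in the next proof. Use the same distribution, with $h=0$ where $Z>0$ and $h=M$ elsewhere. As $M\to\infty$,
\[
2\D_\ell(h)\to2\E\big[\kl\big(\tfrac{1-Z}2\,\|\,\tfrac12\big)\big]=(1+O(\tau^2))\,\E[Z^2].
\]
Letting $\tau\to0$ shows that $C_{2,\kappa}$ cannot be lowered.

\emph{Comparison.} Let $\alpha=\kappa/(\kappa+1)$. As in \citet[Lemma~7]{mao25}, optimizing $v$ in $\E[Z]\ge\int_0^v(\P(Z>0)-Bt^\kappa)\,dt$ gives $\P(Z>0)\le B^{1-\alpha}\alpha^{-\alpha}\E[Z]^\alpha$. In the equality example, $Z$ is not constant on $\{Z>0\}$, so H\"older's inequality is strict: $\E[Z]<\P(Z>0)^{1-1/s}\E[Z^s]^{1/s}$. Combining the two gives
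\[
\E[Z]<\big(B(1+1/\kappa)^\kappa\big)^{\frac{s-1}{\kappa+s}}\,\E[Z^s]^{\frac{\kappa+1}{\kappa+s}}.
\]
Since our bound is an equality in that example, the last claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:scores}}

Fix $x$ with $\mu>0$. Let $p_y=\P(Y=y\mid X=x)$, let $i$ be the predicted label, and let $j$ be a most probable label. Then $i\ne j$ and $\mu=p_j-p_i$.

(i) Let $q$ be the softmax vector. The conditional regret is $\mathrm{KL}(p\|q)$, and $q_i-q_j\ge m$. By Pinsker's inequality,
\[
\mu+m\le(p_j-q_j)+(q_i-p_i)\le\|p-q\|_1\le\sqrt{2\,\mathrm{KL}(p\|q)}.
\]

(ii) Write $h_y=h(x,y)$. The conditional error is $\sum_y(1-p_y)e^{h_y}$. Let $a=1-p_i\ge1/2$ and $b=1-p_j=a-\mu$. Replacing $(h_i,h_j)$ by $(h_i-v,h_j+v)$ and optimizing over $v$, as in \citet{awasthi22b} and \citet{mao25}, shows that the conditional regret is at least
\[
\big(\sqrt{ae^{h_i}}-\sqrt{be^{h_j}}\big)^2\ge e^{h_i}\big(\sqrt a-\sqrt{be^{-g}}\big)^2\ge\tfrac14e^{\Lambda(h)}(a-be^{-g})^2.
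\]
Now $a-be^{-g}\ge a-b=\mu$ and $a-be^{-g}\ge a(1-e^{-g})\ge m$.

The remaining claims follow from Theorem~\ref{thm:noise} and from $m_0\mu\le\max\{\mu,m\}^2$. \qed

\section{Proofs for bipartite ranking}\label{app:ranking}

We write $W(t)=\Phi(-t)$. This function is convex and non-decreasing, with $W(-\infty)=0<W(0)$. In particular, $W(t)\to\infty$ as $t\to\infty$.

\subsection{Calibration}

\begin{lemma}\label{lem:cal}
$\ell_\Phi$ is calibrated for $\sfL_\Phi$ if and only if {\rm(L)} holds.
\end{lemma}

\begin{proof}
Let $A(\theta)$ be the set of minimizers of $f_\theta(t)=e^\theta\Phi(t)+\Phi(-t)$. It is non-empty and compact. If $\theta,\theta'$ are the log-odds of $\eta,\eta'\in(0,1)$, the three conditional errors are positive multiples of $f_\theta(h(x))$, $f_{\theta'}(h(x'))$ and $f_{\theta-\theta'}(h(x)-h(x'))$.

Under (L), $A(\theta)=\{\theta/\nu\}$, and no score is optimal when $\eta\in\{0,1\}$. Calibration follows.

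Conversely, calibration gives $A(\theta)-A(\theta')\subseteq A(\theta-\theta')$. So $A(0)$ is a bounded subgroup of $\R$, hence $A(0)=\{0\}$. Taking $\theta=\theta'$ shows that each $A(\theta)$ is a single point $a(\theta)$, and $a$ is therefore additive. It is bounded on $[0,1]$, because $W(|a(\theta)|)\le f_\theta(0)\le(e+1)\Phi(0)$ there. Thus $a(\theta)=k\theta$ for some $k$. If $k\le0$, then $e^\theta\Phi(0)\le f_\theta(k\theta)\le f_\theta(t)$ for all $\theta>0$ and all $t$. Letting $\theta\to\infty$ gives $\Phi(0)\le\inf\Phi$, which is false. So $k>0$. With $\nu=1/k$, the optimality condition reads
\[
e^\theta\,\partial\Phi(t)\cap\partial\Phi(-t)\ne\emptyset\quad\Longleftrightarrow\quad\theta=\nu t.
\]
If $\Phi$ attained its infimum, then $\partial\Phi(t)=\{0\}$ for large $t$. This would give $0\in\partial\Phi(-t)$, contradicting $\Phi(-t)\ge\Phi(0)>0$. So all subgradients are negative. Two distinct subgradients at $t$ would then give two admissible values of $\theta$. Hence $\Phi$ is differentiable, and (L) follows.
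\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\emph{Normalization.} Replacing $\Phi$ by $\Phi(\cdot/\nu)/\Phi(0)$ and $h$ by $\nu h$ changes only the constants. So assume $\nu=1$ and $W(0)=1$. Then $w=W'$ is positive and non-decreasing, and $e^{-t}w(t)=w(-t)$ is non-increasing. Let $c=w(0)$ and $N(v)=1+e^v$. For all real $u,v$,
\begin{equation}\label{eq:w}
w(u+v)\le\max\{1,e^v\}\,w(u),\qquad W(v)\le\max\{1,e^v\},\qquad(1+v_+)W(v)\le3N(v).
\end{equation}
The first inequality follows from the two monotonicity properties. The second follows by integrating the first over $u\le0$. The third is clear for $v\le0$. For $v\ge0$, note that $1=\int_0^\infty w(-u)\,du=\int_0^\infty e^{-u}w(u)\,du\ge c$, and so
\[
(1+v)\,w(-v)\le c+\int_0^vw(-u)\,du\le2.
\]
Thus $(1+v)w(v)\le2e^v$. The function $(1+v)W(v)$ therefore has derivative at most $3e^v$, and it equals $1$ at $v=0$. This proves the third inequality.

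\emph{Reduction.} We bound the regret of the pair relative to the infimum over all real score differences, which is at least $\Delta\overline\sC_{\sfL_\Phi,\sH}$. The map $(a,b)\mapsto\inf_u\{aW(-u)+bW(u)\}$ on $\R_+^2$ is concave, upper semicontinuous, non-negative and zero on the axes. It is therefore continuous, and we may assume $\eta,\eta'\in(0,1)$. Set
\[
\theta=\log\frac\eta{1-\eta},\quad\phi=\log\frac{1-\eta'}{\eta'},\quad s=h(x),\quad t=-h(x'),\quad\delta=s-\theta,\quad\e=t-\phi.
\]
Since $f_\theta'(u)=w(u)(1-e^{\theta-u})$, we have
\begin{equation}\label{eq:R}
R(\theta,\delta):=f_\theta(\theta+\delta)-\min f_\theta=\int_0^\delta w(\theta+u)(1-e^{-u})\,du.
\end{equation}
Put $R_1=R(\theta,\delta)$, $R_2=R(\phi,\e)$ and $\overline R=R(\theta+\phi,\delta+\e)$. By completeness, $\Delta=R_1/N(\theta)$ and $\Delta'=R_2/N(\phi)$. The regret of the pair is $\overline R/(N(\theta)N(\phi))$. So we must show
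\begin{equation}\label{eq:goal}
\overline R\le C\big(N(\phi)R_1+N(\theta)R_2+R_1R_2\big),
\end{equation}
without the last term under (D). Exchanging $x$ and $x'$ leaves the claim of the lemma unchanged and reverses the sign of $\delta+\e$, so assume $\delta+\e\ge0$. Inequality \eqref{eq:goal} is symmetric in $(\theta,\delta)$ and $(\phi,\e)$, so assume also $\delta\ge\e$.

\emph{Case 1: $\e\le0$.} Here $0\le\delta+\e\le\delta$, and \eqref{eq:w} gives $\overline R\le N(\phi)R_1$.

\emph{Case 2: $0<\e\le1$.} Let $r=1+\e/\delta\in(1,2]$. For $v\in[0,\delta]$, we have $rv\le v+1$ and $1-e^{-rv}\le r(1-e^{-v})$. Substituting $u=rv$ and using \eqref{eq:w},
\[
\overline R\le4\int_0^\delta w(\theta+v+\phi+1)(1-e^{-v})\,dv\le4e\,N(\phi)R_1.
\]

\emph{Case 3: $\delta,\e>1$.} From now on the order of $\delta$ and $\e$ is not used. Let $I=W(s)-W(\theta)$ and $J=W(t)-W(\phi)$. Both factors in the integrand of \eqref{eq:R} are non-decreasing, so Chebyshev's integral inequality gives
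\[
R_1\ge I\cdot\frac1\delta\int_0^\delta(1-e^{-u})\,du\ge I\int_0^1(1-e^{-u})\,du=I/e.
\]
Likewise $R_2\ge J/e$. Also $\overline R\le W(s+t)-W(\theta+\phi)$. With $Q=N(\phi)I+N(\theta)J$, it thus suffices to bound $W(s+t)-W(\theta+\phi)$ by a constant times $Q+IJ$ under (S), and by a constant times $Q$ under (D).

If $s\le0$, then
\[
W(s+t)-W(\theta+\phi)=\int_\phi^tw(s+u)\,du+\int_\theta^sw(u+\phi)\,du\le J+N(\phi)I\le Q.
\]
The case $t\le0$ is symmetric. Assume then that $s,t>0$. Since $\delta,\e>1$, \eqref{eq:w} gives
\begin{equation}\label{eq:IJ}
I\ge w(s)/e\ge c/e,\qquad J\ge w(t)/e\ge c/e.
\end{equation}
Under (D), by \eqref{eq:w} and \eqref{eq:IJ},
\[
W(s+t)\le K\big(W(s)+W(t)\big)\le K\big(I+J+N(\theta)+N(\phi)\big)\le K(1+e/c)\,Q.
\]
Under (S), by \eqref{eq:w},
\[
W(s+t)\le K\big(I+W(\theta)\big)\big(J+W(\phi)\big)\le K\big(IJ+Q+W(\theta)W(\phi)\big).
\]
To bound the last product, assume by symmetry that $\theta\ge\phi$. Since $\phi_+\le t$ and $c\le\min\{1,w(t)\}$,
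\[
W(\phi)\le1+\phi_+w(t)\le(1+\theta_+)\,w(t)/c\le(e/c)(1+\theta_+)J.
\]
The third inequality in \eqref{eq:w} now gives $W(\theta)W(\phi)\le(3e/c)N(\theta)J\le(3e/c)\,Q$. \qed

\subsection{Proofs of Theorems~\ref{thm:enh} and~\ref{thm:std}}\label{app:char}

We first give two counterexamples, both with $\sH=\Hall$.

\emph{If {\rm(L)} fails.} By Lemma~\ref{lem:cal}, there are two points and a predictor $h$ with zero conditional regret at each point and positive regret at the pair. Give each point mass $1/2$. Pairs $(x,x)$ contribute a constant to $\sE_{\sfL_\Phi}$. So $h$ minimizes $\sE_{\ell_\Phi}$ but not $\sE_{\sfL_\Phi}$, and $\D_{\ell_\Phi}(h)=0<\D_{\sfL_\Phi}(h)$. Both Bayes-consistency and \eqref{eq:enh} fail.

\emph{If {\rm(S)} fails.} For $k\ge1$, choose $s_k,t_k\ge0$ with $W(s_k+t_k)\ge8^kW(s_k)W(t_k)$. Take distinct points $x_k$ with label $-1$ and mass $b2^{-k}/W(s_k)$, and $x'_k$ with label $+1$ and mass $b2^{-k}/W(t_k)$. A normalizing constant $b>0$ exists because $W\ge W(0)>0$ on $\R_+$. The labels are deterministic, so both optimal errors are zero. Let $h_k(x_k)=s_k$ and $h_k(x'_k)=-t_k$, and let $h_k$ equal $k$ times the label at all other points. Then
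\[
\sE_{\ell_\Phi}(h_k)\le2b\,2^{-k}+\Phi(k)\to0,\qquad\sE_{\sfL_\Phi}(h_k)\ge2b^2\,4^{-k}8^k\to\infty,
\]
so Bayes-consistency fails. The predictor with $h(x_k)=s_k$ and $h(x'_k)=-t_k$ for all $k$ has $\D_{\ell_\Phi}(h)=2b$ and $\D_{\sfL_\Phi}(h)=\infty$. So \eqref{eq:enh} fails too.

\begin{proof}[Proof of Theorem~\ref{thm:enh}]
The counterexamples prove (a)$\Rightarrow$(c) and the final statement. For (c)$\Rightarrow$(b), integrate Lemma~\ref{lem:key} over independent $X,X'$ to get $\D_{\sfL_\Phi}\le C(2\D_{\ell_\Phi}+\D_{\ell_\Phi}^2)$. For (b)$\Rightarrow$(a), take $\sH=\Hall$ and use $\sM_{\sfL_\Phi}(\Hall)\ge0$ and $\sM_{\ell_\Phi}(\Hall)=0$. The last identity follows by choosing at each $x$ the best of the first $k$ rational scores, and applying dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:std}]
Integrating Lemma~\ref{lem:key} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Assume (a). The first counterexample shows that (L) holds. By concavity, $\Gamma(v)\le Cv$ for all $v\ge W(0)$, where $C=\Gamma(W(0))/W(0)$. For $s\ge0$, take a negative point with score $s$ and a positive point with score $-s$, each of mass $1/2$. Then $\D_{\ell_\Phi}(h)=W(s)$ and $\D_{\sfL_\Phi}(h)=W(2s)/2$. Hence $W(2s)\le2C\,W(s)$, which is (D).
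\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Assume (b). If one label has probability zero, then $\sE_{\sfL_\Phi}\equiv0$, a shift always lowers the $\ell_\Phi$-error, and the claims are trivial. Otherwise, let $P=\E[\eta e^{-ch}]$ and $Q=\E[(1-\eta)e^{ch}]$, which lie in $(0,\infty]$. Then $\sE_{\sfL_\Phi}(h)=2\Phi(0)PQ$ and $\sE_{\ell_\Phi}(h+b)=\Phi(0)(e^{-cb}P+e^{cb}Q)$. Hence
\[
2\Phi(0)\,\sE_{\sfL_\Phi}(h)=\inf_{b\in\R}\sE_{\ell_\Phi}(h+b)^2.
\]
By shift-invariance, $2\Phi(0)\sE^*_{\sfL_\Phi}(\sH)=\sE^*_{\ell_\Phi}(\sH)^2$. Subtracting gives the inequality, its equality case and (a).

Assume (a). Let $S_1,S_2$ be random variables on a finite probability space $\Omega$ with $\E[\Phi(S_1)]=\E[\Phi(S_2)]$. Take $\sX=\Omega\times\{\pm1\}$, where the second coordinate is uniform, independent of the first, and equal to the label. Let $h_i(\omega,y)=yS_i(\omega)$ and $\sH=\{h_i+b:i\in\{1,2\},\,b\in\R\}$. By convexity,
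\[
\sE_{\ell_\Phi}(h_i+b)=\tfrac12\E[\Phi(S_i+b)+\Phi(S_i-b)]\ge\E[\Phi(S_i)]=\sE_{\ell_\Phi}(h_i).
\]
So $h_1$ and $h_2$ are both minimizers. By (a), their ranking errors $\frac12\E[\Phi(S_i+S_i')]$ agree, where $S_i'$ is an independent copy of $S_i$. Any two finitely supported laws can be realized on a common $\Omega$. Thus there is a function $F$ on the interval $\Phi(\R)$ such that
\[
\E[\Phi(S+S')]=F\big(\E[\Phi(S)]\big)
\]
for every finitely supported $S$. For a two-point law, this says
\[
F\big(\lambda\Phi(s)+(1-\lambda)\Phi(t)\big)=\lambda^2\Phi(2s)+2\lambda(1-\lambda)\Phi(s+t)+(1-\lambda)^2\Phi(2t).
\]
So $F$ is a polynomial of degree at most two on each compact subinterval, and hence on all of $\Phi(\R)$. Write $F(v)=a_2v^2+a_1v+a_0$. Combining $\lambda=0,\frac12,1$ gives
\[
\Phi(s+t)=a_2\Phi(s)\Phi(t)+\tfrac{a_1}2\big(\Phi(s)+\Phi(t)\big)+a_0.
\]
Letting $t\to\infty$ shows that $\frac{a_1}2\Phi(s)+a_0=0$ for all $s$, so $a_1=a_0=0$. Then $a_2=1/\Phi(0)$, and $\Phi/\Phi(0)$ is continuous, multiplicative and tends to zero at $+\infty$. This is (b). \qed

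\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

Let $q=\sigma(h)$ and $\bar q=\E[q]$. By completeness, $\D_{\ell_\Phi}(h)=\E[\kl(\eta\|q)]$. Define
\[
K_+=\E\Big[\eta\log\frac\eta q\Big]-p\log\frac p{\bar q},\qquad
K_-=\E\Big[(1-\eta)\log\frac{1-\eta}{1-q}\Big]-(1-p)\log\frac{1-p}{1-\bar q}.
\]
Both are non-negative by the log-sum inequality, and $K_++K_-=\D_{\ell_\Phi}(h)-\kl(p\|\bar q)$.

For a pair $(x,x')$, put $a_1=\eta(1-\eta')$, $a_2=\eta'(1-\eta)$, $b_1=q(1-q')$ and $b_2=q'(1-q)$. Then $\sigma(h(x)-h(x'))=b_1/(b_1+b_2)$. For every $\lambda>0$,
\[
\Delta\overline\sC_{\sfL_\Phi,\sH}(h,x,x')
\le\sum_{i=1}^2a_i\log\frac{a_i/(a_1+a_2)}{b_i/(b_1+b_2)}
\le\sum_{i=1}^2\Big(a_i\log\frac{a_i}{\lambda b_i}-a_i+\lambda b_i\Big).
\]
The middle expression is the regret relative to all real score differences, with terms for which $a_i=0$ read as zero. The last expression exceeds it by $a\log(a/b)-a+b\ge0$, where $a=a_1+a_2$ and $b=\lambda(b_1+b_2)$.

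Choose $\lambda=p(1-p)/(\bar q(1-\bar q))$. By independence, $\E[\lambda b_i-a_i]=0$ and $\E[a_i\log(a_i/(\lambda b_i))]=(1-p)K_++pK_-$. Therefore
\[
\D_{\sfL_\Phi}(h)\le2\big((1-p)K_++pK_-\big)\le2\max\{p,1-p\}\,(K_++K_-).
\]

For the lower bound, assume by symmetry that $p\ge1/2$, and fix $\e\in(0,p)$. An atomless space has a finite partition into sets of mass at most $\e$. One of them, say $S$, has $\rho=\P(X\in S,Y=-1)>0$. For $h=M1_S$ with $M>0$,
\[
\D_{\ell_\Phi}(h)\le\rho M+\log2,\qquad\D_{\sfL_\Phi}(h)\ge2\rho(p-\e)M-\log2.
\]
The second bound counts only the pairs with a negative example in $S$ and a positive example outside $S$. Let $M\to\infty$ and then $\e\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

Let $S=\bigcup_{k\ge1}[10^k,2\cdot10^k]$, and let $|\cdot|$ denote Lebesgue measure. For $t\ge0$, put
\[
w(t)=\exp\big(\tfrac12|S\cap[0,t]|\big),\qquad w(-t)=e^{-t}w(t).
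\]
The function $w$ is positive, continuous and non-decreasing on $\R$, and $w(-t)\le e^{-t/2}$ for $t\ge0$. So $\Phi(t)=\int_{-\infty}^{-t}w(u)\,du$ satisfies our standing assumptions and (L) with $\nu=1$. By Lemma~\ref{lem:cal}, $\ell_\Phi$ is calibrated.

Let $q=\sigma(h(x))$. For $\eta\in(0,1)$, the substitution $r=\sigma(\theta+u)$ in \eqref{eq:R} gives
\[
\Delta\sC_{\ell_\Phi,\Hall}(h,x)=\int_\eta^q(r-\eta)\,\frac{w(\sigma^{-1}(r))}{r^2(1-r)}\,dr\ge2(q-\eta)^2,
\]
because $w(v)\ge\min\{1,e^v\}\ge\sigma(v)$. The bound extends to $\eta\in\{0,1\}$ by continuity. So the loss is strongly proper composite with the logit link.

Finally, for $T=10^k$ we have $|S\cap[0,T]|\le T/9$. Hence
\[
\Phi(-T)\le2+Te^{T/18},\qquad\Phi(-2T)\ge w(2T-1)\ge e^{(T-1)/2}.
\]
Thus $\Phi(-2T)/\Phi(-T)^2\to\infty$ and (S) fails. Theorem~\ref{thm:enh} gives the remaining claims. \qed

\end{document}
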